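# Sharp Exponents for Approximating the Prior by Finitely Many Types in Differential Games with Signal Revelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the value of Wu's zero-sum differential game with signal revelation can be approximated when the prior is replaced by one with $N$ atoms in its support. If the support has dimension $D$, Wu's continuity estimate gives an error of order $N^{-\gamma/D}$, where $\gamma\in(0,1]$ is the Hölder exponent fixed by the discount rate and the Lipschitz constants. We show that this is optimal for general data. For data of finite rank in the controls, or smooth in the state, the optimal worst-case exponent is
$$\min\Big\{\gamma,\ \frac12+\frac{2\gamma-1}{2D}\Big\}.$$
For each $\gamma$ and each integer $D\ge1$, one game gives the lower bound for all $N$. The bounds match up to constants for finite rank data with $\gamma\ne1/2$, and up to logarithms otherwise. For smooth data the signal is responsible for this rate: without it, every exponent below $\frac12+\frac\gamma D$ is attained.

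## Introduction

We consider the two-person zero-sum differential game of Wu [18]. Its state $z=(x,y)\in\mathbb R^n\times\mathbb R$ follows
$$\dot x=f(x,u,v),\qquad \dot y=g(y,u,v),$$
where the measurable controls $u,v$ take values in compact metric spaces $\mathbb U,\mathbb V$. If $Z_t$ is the trajectory starting from $z$, the cost is
$$J(z,u,v)=\int_0^\infty e^{-\lambda t}\ell(Z_t,u(t),v(t))\,dt .$$
Given a compactly supported prior $\mu$, the game $\mathcal G(\mu)$ has the following rules.

1. The initial position, or *type*, is drawn from $\mu$ and hidden from both players.
2. Player 1 minimizes the expected cost with $u$, and Player 2 maximizes it with $v$. Past actions are observed.
3. At the first time $\mathcal T$ at which $y\ge M_0$, the current state is announced.

Games of this kind without a signal were studied by Cardaliaguet and Quincampoix [5]. With the signal, Wu proved that the value $V(\mu)$ exists for finitely many types [17], and then for all compactly supported priors [18]. The passage to the limit rests on the estimate
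$$|V(\mu)-V(\nu)|\le C\big(W_2(\mu,\nu)+W_2(\mu,\nu)^\gamma\big) \tag{0.1}$$
of [18, Proposition 3.3]. Here $W_2$ is the Wasserstein distance, $L$ is the Lipschitz constant of the data, and $\gamma=\min(1,\lambda/L)$ if $\lambda\neq L$. For a support of dimension $D$, this shows that $N$ types reproduce the value within $CN^{-\gamma/D}$.

Finite approximations have also been studied for one controller and no signal [1, 14, 15]. In particular, Melnikov and Milz [14] use metric entropy to obtain the Monte Carlo rate $N^{-1/2}$ for control-affine systems with a strongly convex control cost. Marion [13] uses the entropy of Lipschitz coefficient paths for neural differential equations. For time-discretized stochastic control, Javeed and Milz [7] prove a dimension-dependent lower bound for every finitely supported replacement of the noise law. We know of no earlier lower bound for games with signal revelation.

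We ask how far the exponent $\gamma/D$ can be improved. For $D\ge1$, put
$$\kappa=\begin{cases}\gamma,&\gamma\le\frac12,\\[2pt] \frac12+\frac{2\gamma-1}{2D},&\gamma\ge\frac12.\end{cases} \tag{0.2}$$
The table gives the order of the best error with $N$ atoms. The classes of data are defined in Section 1.

| Data | Upper bound for every game | Lower bound for some game |
|---|---|---|
| General | $N^{-\gamma/D}$, by (0.1) | $N^{-\gamma/D}$ (Proposition 3.1) |
| Finite rank | $N^{-\kappa}$ (Theorem 2.1) | $N^{-\kappa}$ (Theorem 3.1) |
| Smooth | $N^{-\kappa}$ (Theorem 2.1) | $N^{-\kappa}(\log N)^{-2}$ (Theorem 4.1) |
| Smooth, no signal | $N^{-\frac12-\frac\gamma D+\varepsilon}$ (Theorem 4.2) | not studied |

At $\gamma=1/2$, Theorem 2.1 has an extra factor $\log N$, which we do not remove. The lower bounds hold for all $\gamma\in(0,1]$ and all integers $D\geq 1$. They allow arbitrary probability weights, with atoms in the support of the prior. The state dimension of the examples is larger than $D$, and the general and smooth examples have infinite-dimensional control sets.

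For finite rank or smooth data, there is therefore a transition at $\lambda=L/2$. Above it, well-chosen types beat the Monte Carlo rate in every dimension. Below it, there are smooth games in which no choice of types reaches that rate, although independent sampling does reach it once the signal is removed.

The main construction is a game in which part of the state is frozen exactly when it is revealed. Different types are revealed at different times, so a single Lipschitz path can place $1/h$ separate bets of size $h$ on the error in the prior. One additional type makes early freezing unprofitable and cancels all these bets under the true prior.

The other tools are classical. The upper bounds combine stratified sampling with covering arguments, as in [4, 12], and Dudley's chaining [6]. The lower bounds use Bakhvalov's bumps in empty cells [2] and Kashin's theorem [8]. Fitting a curve to a point set is familiar from matching problems [11], and encoding many test functions in one fixed cost also appears in [7].

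Section 1 contains the assumptions and the results we take from [18]. Sections 2 and 3 prove the upper and lower bounds. Section 4 treats smooth data and compares the games with and without the signal.

## 1. Preliminaries and Assumptions

The letters $C,c$ denote positive constants that may change from line to line. They never depend on $N$ or on the controls. We write $d(\cdot,A)$ for the Euclidean distance to $A$. For a family $\mathcal F$ of functions, $\mathcal N(\mathcal F,\varepsilon)$ is the least size of an $\varepsilon$-net in the uniform norm.

### 1.1 Dynamics and Payoff

Write $F=(f,g)$. All games below satisfy the hypotheses of the existence theorem in [18].

**Assumptions 1.1.**

i) $F$ and $\ell$ are bounded and continuous. They are Lipschitz in $z$, uniformly in $(u,v)$, with constants $L_F$ and $L_\ell$.

ii) $g\ge0$, and $g(y,u,v)>0$ whenever $y\le M_0$.

iii) (Isaacs' condition.) For every compactly supported probability $\mu$ and every continuous vector field $p$, the function $\int[F(z,u,v)\cdot p(z)+\ell(z,u,v)]\,d\mu(z)$ satisfies $\inf_u\sup_v=\sup_v\inf_u$.

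Let $L=\max(L_F,L_\ell)$. We take $\gamma=\min(1,\lambda/L)$ if $\lambda\ne L$, and any $\gamma\in(0,1)$ if $\lambda=L$.

The data are *bi-affine* if the control sets are convex and $(F,\ell)$ is affine in each control separately. In that case iii) follows from the minimax theorem.

**Definition 1.1.** The data have *finite rank* if $(F,\ell)(z,u,v)$ is a finite sum $\sum_j\omega_j(u,v)G_j(z)$, with $\omega_j$ continuous and real-valued and $G_j$ Lipschitz. They are *smooth* if each derivative of $(F,\ell)$ in $z$, of any order, exists and is bounded on $\mathbb R^{n+1}\times\mathbb U\times\mathbb V$.

Data with finite control sets have finite rank, and so do bi-affine data with finite-dimensional controls.

### 1.2 The Value Function

Let $V(z)$ be the value of the complete information game starting from $z$. The functions $V$ and $J(\cdot,u,v)$ are bounded and $\gamma$-Hölder, uniformly in the controls [3]. Put
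$$\bar J(z,u,v)=\int_0^{\mathcal T}e^{-\lambda t}\ell(Z_t,u,v)\,dt+e^{-\lambda\mathcal T}V(Z_{\mathcal T}).$$

A *strategy with delay* is a Borel map from the opponent's controls to one's own controls such that, for some $\delta>0$ and all $t\geq 0$, the output on $[0,t+\delta]$ depends only on the input on $[0,t]$. Each fixed control is such a strategy. The following statement is all we need about the signal-dependent strategies of [18].

**Proposition 1.1** ([18, Theorem 3.1 and Corollary 3.1]). *For every compactly supported prior $\mu$, the game $\mathcal G(\mu)$ has a value, and*
$$V(\mu)=\inf_\alpha\sup_v\int\bar J(z,\alpha(v),v)\,d\mu=\sup_\beta\inf_u\int\bar J(z,u,\beta(u))\,d\mu, \tag{1.1}$$
*where $\alpha,\beta$ range over strategies with delay.*

### 1.3 Priors with Finite Support

A compact set $K$ has *dimension at most $D$* if, for every $N$, it is a union of $N$ Borel sets of diameter at most $CN^{-1/D}$. Let $\mathcal P_N(K)$ be the set of probabilities supported on at most $N$ points of $K$. Define
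$$\Delta(\mu,\nu)=\sup_{u,v}\Big|\int\bar J(z,u,v)\,d(\mu-\nu)(z)\Big|.$$
By (1.1), $|V(\mu)-V(\nu)|\le\Delta(\mu,\nu)$. Moreover, a strategy that is $\varepsilon$-optimal in (1.1) for $\nu$ is $(\varepsilon+2\Delta(\mu,\nu))$-optimal for $\mu$. We denote by $\hat\mu_N$ the empirical measure of $N$ independent samples from $\mu$.

## 2. Upper Bounds

In this section we prove the following result.

**Theorem 2.1.** *Suppose that the data have finite rank or are smooth. Let $\mu$ be a probability on a compact set $K$ of dimension at most $D$, where $D\ge1$. If $\gamma\ne1/2$, then for all $N\ge2$,*
$$\inf_{\nu\in\mathcal P_N(K)}\Delta(\mu,\nu)\le CN^{-\kappa},\qquad \mathbb E\,\Delta(\mu,\hat\mu_N)\le CN^{-\min(\gamma,1/2)}.$$
*If $\gamma=1/2$, both bounds hold with an extra factor $\log N$. The constant $C$ does not depend on $\mu$.*

### 2.1 Entropy of the Payoffs

We use two estimates of Kolmogorov and Tikhomirov [9].

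- For every $\eta>0$, the 1-Lipschitz functions on $[0,T]$ that vanish at $0$ split into at most $e^{C_T/\eta}$ classes of uniform diameter at most $\eta$.
- A bounded subset $\mathcal F$ of $C^r([0,1]^m)$ satisfies $\log\mathcal N(\mathcal F,\eta)\le C\eta^{-m/r}$.

**Lemma 2.1.** *Under the hypotheses of Theorem 2.1, the family $\mathcal F=\{\bar J(\cdot,u,v)|_K\}$ is bounded in the $\gamma$-Hölder norm, and $\log\mathcal N(\mathcal F,\varepsilon)\le C\varepsilon^{-1/\gamma}$.*

*Proof.* **Step 1: expansion of the data.** Let $y_-<M_0$ be a lower bound for the last coordinate on $K$. Let $g_0>0$ be the minimum of $g$ on $[y_-,M_0]\times\mathbb U\times\mathbb V$. All hitting times from $K$ are at most $T=(M_0-y_-)/g_0$, and up to time $T$ the trajectories stay in a fixed ball.

On this ball we can write
$$(F,\ell)=\sum_j\omega_j(u,v)G_j(z),\qquad|\omega_j|\le1,\qquad\sum_jw_j^{1/2}<\infty, \tag{2.1}$$
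where $w_j>0$ is the sum of the uniform norm and the Lipschitz constant of $G_j$ on the ball. For finite rank data this is immediate. For smooth data, multiply by a cutoff equal to one on the ball, and expand each component in a Fourier series on a larger cube. The coefficients are continuous in $(u,v)$ and decay faster than any power of the frequency, uniformly in $(u,v)$. Normalizing them gives (2.1).

**Step 2: stability.** Consider $(z,u,v)$ and $(z',u',v')$ with $z,z'\in K$, and mark the objects attached to the second triple with primes. Put
$$\Omega_j(t)=\int_0^t\omega_j(u,v)\,ds,\qquad \delta=\|z-z'\|+\sum_jw_j\max_{[0,T]}|\Omega_j-\Omega_j'|.$$
The map $s\mapsto G_j(Z'_s)$ is bounded by $w_j$ and is $w_j\|F\|_\infty$-Lipschitz. Integration by parts therefore gives, for $t\le T$,
$$\Big\|\int_0^t\big[(F,\ell)(Z'_s,u,v)-(F,\ell)(Z'_s,u',v')\big]ds\Big\|\le C\delta.$$
The same holds with the weight $e^{-\lambda s}$. By Grönwall's inequality, the trajectories and the accumulated costs differ by at most $C\delta$ on $[0,T]$.

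If $\mathcal T<\mathcal T'$, the last coordinate of $Z'_{\mathcal T}$ is at least $M_0-C\delta$. It then increases at rate at least $g_0$ until $\mathcal T'$. By symmetry, $|\mathcal T-\mathcal T'|\le C\delta$ in all cases. Since $V$ is $\gamma$-Hölder and $\delta$ is bounded,
$$|\bar J(z,u,v)-\bar J(z',u',v')|\le C\delta^\gamma. \tag{2.2}$$
Taking equal controls gives the Hölder bound.

**Step 3: counting.** For each $j$, split the possible paths $\Omega_j$ into classes of diameter at most $\eta w_j^{-1/2}$. This divides the control pairs into at most $\exp(C\eta^{-1}\sum_jw_j^{1/2})$ classes. Within one class, and for $z=z'$, we have $\delta\le\eta\sum_jw_j^{1/2}$. Now take $\eta=c\varepsilon^{1/\gamma}$ and apply (2.2). ∎

### 2.2 Choice of the Atoms

**Lemma 2.2.** *Let $\mu$ be a probability on a compact set $K$ of dimension at most $D$. Let $\mathcal F$ be bounded in the $\gamma$-Hölder norm on $K$, with $\log\mathcal N(\mathcal F,\varepsilon)\le C\varepsilon^{-\theta}$ for $0<\varepsilon\le1$, where $\theta>0$. For every $N\ge2$ there is $\nu\in\mathcal P_N(K)$ such that*
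$$\sup_{\phi\in\mathcal F}\Big|\int\phi\,d(\nu-\mu)\Big|\le C\begin{cases}N^{-\frac12-\frac\gamma D(1-\frac\theta2)},&\theta<2,\\ N^{-1/2}\log N,&\theta=2,\\ N^{-1/\theta},&\theta>2.\end{cases}$$
*For $\nu=\hat\mu_N$ the same holds in expectation, with $N^{-1/2}$ in the first case.*

*Proof.* Partition $K$ into at most $N/2$ Borel cells of diameter at most $CN^{-1/D}$. In each cell $E$ of positive mass, draw $\lceil N\mu(E)/2\rceil$ points from $\mu(\cdot\mid E)$, all independently, and divide the mass $\mu(E)$ equally among them. The resulting measure $\nu$ uses at most $N$ samples, each of weight at most $2/N$.

Let $X(\phi)=\int\phi\,d(\nu-\mu)$, and let $[\phi]$ be the largest oscillation of $\phi$ on a cell. Then $|X(\phi)|\le[\phi]$, and Hoeffding's lemma gives
$$\mathbb Ee^{tX(\phi)}\le\exp\big(t^2[\phi]^2/(4N)\big). \tag{2.3}$$
On $\mathcal F$ we have $[\phi]\le\varepsilon_0:=CN^{-\gamma/D}$.

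Put $\varepsilon_k=2^{-k}\varepsilon_0$ and $\pi_0\phi=0$. For $k\ge1$, let $\pi_k\phi$ be a point nearest to $\phi$ in a minimal $\varepsilon_k$-net. Then $[\phi-\pi_k\phi]\le2\varepsilon_k$ for all $k\geq0$. There are at most $\exp(C\varepsilon_k^{-\theta})$ differences $\pi_k\phi-\pi_{k-1}\phi$, and each has seminorm at most $6\varepsilon_k$. The maximal inequality for variables satisfying (2.3) yields, for every $m\ge0$,
$$\mathbb E\sup_{\mathcal F}|X|\le2\varepsilon_m+CN^{-1/2}\sum_{k=1}^m\varepsilon_k^{1-\theta/2}.$$
If $\theta<2$, let $m\to\infty$. Otherwise take the first $m$ with $\varepsilon_m\le N^{-1/\theta}$. This proves the stated bounds in expectation, and hence for some realization of $\nu$.

For $\hat\mu_N$, repeat the argument with one cell, $N$ samples and $\varepsilon_0=C$. ∎

*Proof of Theorem 2.1.* Combine the two lemmas, with $\theta=1/\gamma$. ∎

## 3. Lower Bounds

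In this section we show that $\kappa$ cannot be increased, even if only the value is to be approximated.

**Theorem 3.1.** *Let $\gamma\in(0,1]$ and let $D\ge1$ be an integer. There are a game and a prior $\mu$ with the following properties.*

i) *The data are bi-affine, the control sets are finite-dimensional boxes, $g\equiv1$ and $n\le2D+4$.*

ii) *$L=1$. The discount rate is $\lambda=\gamma$ if $\gamma<1$, and $\lambda=2$ if $\gamma=1$.*

iii) *The support $K$ of $\mu$ consists of a $D$-dimensional parallelepiped and one further point.*

iv) *For every $N\ge1$ and every $\nu\in\mathcal P_N(K)$,*
$$V(\nu)\ge V(\mu)+cN^{-\kappa}.$$

Throughout the construction, $\lambda$ is as in ii).

### 3.1 Two Auxiliary Lemmas

The first lemma converts a displacement of size $r$ into a cost of order at least $r^\gamma$, while keeping the cost linear in the displacement. Fix smooth functions as follows:

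- $\sigma$ is odd, satisfies $0\le\sigma'\le1$, equals the identity on $[-64,64]$, and is constant near $+\infty$;
- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,48]$, and is supported in $[-64,64]$;
- $\chi_4=\sin\vartheta$, where $\vartheta$ is nondecreasing, equals $0$ on $(-\infty,4]$, and equals $\pi/2$ on $[5,\infty)$.

For $q,r\in\mathbb R$, let $q_t,r_t$ be the solutions of $\dot w=\chi_4(t)\sigma(w)$ with values $q,r$ at time $4$. Set
$$\rho(q,r)=\int_4^\infty e^{-\lambda t}\chi_4(t)\sigma(q_t)\chi(r_t)\,dt.$$

**Lemma 3.1.** *The function $\rho$ is continuous and nondecreasing in $q$, and $\rho(0,r)=0$. If $0<r\le16$ and $|q|\le r$, then*
$$\rho(q,r)=\Theta(r)\,q,\qquad\text{where }\ \Theta(r)\ge c\,r^{\gamma-1}.$$

*Proof.* The scalar flow is continuous, preserves order and fixes $0$. This gives the first assertions.

Let $I(t)=\int_4^t\chi_4$, so that $t\le I(t)+5$. As long as $re^{I(t)}\le64$, we have $r_t=re^{I(t)}$ and $\sigma(q_t)=qe^{I(t)}$. Afterwards $\chi(r_t)=0$. Hence $\rho$ is linear in $q$ on $[-r,r]$, with slope
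$$\Theta(r)\ge e^{-5\lambda}\int_0^{\log(48/r)}e^{(1-\lambda)I}\,dI.$$
The interval of integration has length greater than one. Keep its last unit subinterval if $\gamma<1$, and its first if $\gamma=1$. ∎

The second lemma is a standard form of Kashin's theorem [8].

**Lemma 3.2.** *For every $M\ge1$ there is a $16M\times M$ matrix $(S_{li})$ with entries $\pm1$ such that*
$$\frac1{16M}\sum_l\Big|\sum_iS_{li}m_i\Big|\ge\frac15\|m\|\qquad\text{for all }m\in\mathbb R^M.$$

*Proof.* Choose the entries independently and uniformly, and let $S_l$ be the rows. Khintchine's inequality [16] gives $\mathbb E|S_1\cdot m|\ge\|m\|/\sqrt2$. With further independent signs $\epsilon_l$, symmetrization and the contraction principle [10] give
$$\mathbb E\sup_{\|m\|=1}\Big(\mathbb E|S_1\cdot m|-\frac1{16M}\sum_l|S_l\cdot m|\Big)\le\frac2{16M}\,\mathbb E\Big\|\sum_l\epsilon_lS_l\Big\|\le\frac12.$$
Since $1/\sqrt2-1/2>1/5$, some realization works. ∎

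### 3.2 Construction of the Game

**The test function.** Write $\zeta=(\zeta',\tau)\in\mathbb R^{D-1}\times\mathbb R$. For $k\ge1$, put $h=2^{-k}$ and $M=h^{1-D}$, and take a matrix $S$ from Lemma 3.2. Up to boundaries, divide

- $[0,1]^{D-1}\times[0,1]$ into open cubes $Q_{ij}=Q_i\times I_j$ of side $h$, where $i\le M$ and $j\le1/h$;
- $[16h,32h]\times[0,1]^{D-1}$ into open cubes $R_l$ of side $h$, where $l\le16M$.

For $\zeta\in Q_{ij}$, $a\in R_l$ and $b\in\mathbb R$, define
$$\psi_k(\zeta,a,b)=S_{li}\operatorname{sgn}(b)\min\{|b|,\ d(\zeta,Q_{ij}^c),\ d(a,R_l^c)\}, \tag{3.1}$$
and put $\psi_k=0$ elsewhere. Given weights $\eta_k\in(0,1]$, let
$$\psi=\sum_{k\ge1}\eta_k\psi_k,\qquad\bar\psi(\tau,a,b)=\int_{[0,1]^{D-1}}\psi(\zeta',\tau,a,b)\,d\zeta'.$$
For Theorem 3.1 we take $\eta_k=1$. Other weights will be used in Section 4.

The boxes $Q_{ij}\times R_l\times\mathbb R$ are pairwise disjoint, including those of different scales. On each box, $\psi$ is 1-Lipschitz and tends to zero at the boundary. Hence $\psi$ and $\bar\psi$ are 1-Lipschitz. They are also bounded, and $|\psi|\le|a_1|$. Finally, $\bar\psi=0$ unless $0<\tau<1$.

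**The data.** Let $\chi_1,\chi_3\ge0$ be smooth functions of integral one, supported in $(0,1)$ and $(3,4)$ respectively. Let $\chi_2$ be smooth with values in $[0,1]$, equal to $1$ on $[0,2]$ and supported in $(-1,3)$.

Take $g\equiv1$, $M_0=0$ and $x=(s,\xi,\zeta,a,b,q)\in\mathbb R^{2D+4}$. The controls are
$$u\in[0,1],\qquad v=(v_0,v_a,v_b)\in[0,1]\times[0,16]^D\times[-1,1].$$
The dynamics and running cost are
$$\begin{aligned}
\dot s&=1,\qquad\dot\xi=0,\qquad\dot\zeta=0,\qquad \dot b=(1-u)v_b,\\
\dot a&=\chi_1(s)v_a+\chi_4(s)\,(\sigma(a_1),0,\dots,0),\\
\dot q&=\sigma(\xi)\chi_3(s)\,\psi(\zeta,a,b)+(1-\sigma(\xi))\chi_2(s)\big[5u-\bar\psi(s-1,a,b)\big]+\chi_4(s)\sigma(q),\\
\ell&=\chi_1(s)(2\sigma(\xi)-1)v_0+\chi_4(s)\sigma(q)\chi(a_1).
\end{aligned} \tag{3.2}$$
These data are bounded, Lipschitz and bi-affine, so Assumptions 1.1 hold.

**The prior.** For $\zeta=(\zeta',\tau)\in[0,1]^D$, the *regular type* $z(\zeta)$ has $x=(0,1,\zeta,0,0,0)$ and $y=-1-\tau$. It is revealed at time $1+\tau$. The *late type* $z_*$ has $x=0$ and $y=-3$, and is revealed at time $3$. Let $K$ be the set of all these types.

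We describe a probability $\nu$ on $K$ by its mass $p$ at $z_*$ and a measure $\nu_0$ of mass $1-p$ on $[0,1]^D$. The prior $\mu$ has $p=1/2$ and $\nu_0=\frac12\mathrm{Leb}$.

**Lemma 3.3.** *After a linear change of coordinates and multiplication of $\ell$ by a positive constant, we have $L=1$.*

*Proof.* Replace $(a,b,q)$ by $(\tilde a,\tilde b,\tilde q)=(\varepsilon a,\varepsilon b,\varepsilon^2q)$. On $\{s<4\}$, the differential of the new vector field is $O(\varepsilon)$ almost everywhere. On $\{s>4\}$, its state-dependent components are $\Sigma\sin\vartheta(s)$, where
$$\Sigma=\big(\varepsilon\sigma(\tilde a_1/\varepsilon),\ \varepsilon^2\sigma(\tilde q/\varepsilon^2)\big).$$
The map $\Sigma$ is 1-Lipschitz, and $\|\vartheta'\Sigma\|\le1$ for small $\varepsilon$. The differential therefore has norm at most $(\cos^2\vartheta+\sin^2\vartheta)^{1/2}=1$, with equality when $s>5$ and $\tilde q=0$. Thus $L_F=1$. Now scale $\ell$ so that $L_\ell\le1$. ∎

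These operations multiply all values by the same positive constant. We may therefore compute with (3.2).

**Lemma 3.4.** *Given controls $(u,v)$, put*
$$a=\int_0^1\chi_1v_a\,dt,\quad B=\int_0^1e^{-\lambda t}\chi_1v_0\,dt,\quad\bar u=\int_0^3\chi_2u\,dt,\quad\Psi(\zeta)=\psi\big(\zeta,a,b(1+\tau)\big),$$
*where $b(t)=\int_0^t(1-u)v_b$. For every probability $\nu$ on $K$,*
$$P_\nu(u,v):=\int\bar J\,d\nu=(1-2p)B+\int\rho(\Psi,a_1)\,d\nu_0+p\,\rho\Big(5\bar u-\int_{[0,1]^D}\Psi\,d\zeta,\ a_1\Big). \tag{3.3}$$

*Proof.* The cost on $[0,1]$ is $B$ for a regular type and $-B$ for the late type. The coordinate $a$ is constant on $[1,4]$, and the cost after time $1$ is $\rho(q(4),a_1)$.

For a regular type, $q(4)=\int_3^4\chi_3(t)\psi(\zeta,a,b(t))\,dt$. In the complete information game that starts at time $1+\tau$, either player can keep $b$ constant: Player 1 with $u=1$, and Player 2 with $v_b=0$. The value of that game, discounted to time $0$, is therefore $\rho(\Psi(\zeta),a_1)$.

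For the late type, the controls after time $3$ do not affect the cost, and
$$q(4)=5\bar u-\int_1^2\bar\psi(t-1,a,b(t))\,dt=5\bar u-\int\Psi\,d\zeta.$$
Integrating against $\nu$ gives (3.3). ∎

### 3.3 Proof of Theorem 3.1

**Step 1: $V(\mu)=0$.** Let Player 1 use $u\equiv0$. Since $|\Psi|\le a_1\le16$, Lemma 3.1 shows that the last two terms of (3.3) cancel. The first term vanishes because $p=1/2$. So $P_\mu=0$ for every $v$.

If Player 2 uses $v\equiv0$, then $P_\mu=\frac12\rho(5\bar u,0)\ge0$ for every $u$. The claim follows from (1.1).

**Step 2: choice of a test.** Let $\nu\in\mathcal P_N(K)$. If $p<1/4$, the constant control $v=(1,0,0)$ guarantees $P_\nu\ge e^{-\lambda}/2$, which is enough. Assume from now on that $p\ge1/4$.

Take the least $k$ with $2^{kD}\ge2N$, so that $h\ge cN^{-1/D}$. At this scale, put
$$m_{ij}=\int d(\zeta,Q_{ij}^c)\,d(\nu_0-p\,\mathrm{Leb})(\zeta).$$
At least half of the $h^{-D}$ cubes contain no atom of $\nu_0$. For each of them, $|m_{ij}|=p\,h^{D+1}/(2D+2)$. Hence $\sum_{i,j}|m_{ij}|\ge ch$. By Lemma 3.2 and the Cauchy–Schwarz inequality,
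$$\frac1{16M}\sum_l\sum_j\Big|\sum_iS_{li}m_{ij}\Big|\ge\frac1{5\sqrt M}\sum_{i,j}|m_{ij}|\ge c\,h^{(D+1)/2}.$$
We can therefore choose one row $l$ and signs $\epsilon_j$ such that
$$\sum_{i,j}\epsilon_jS_{li}m_{ij}\ge c\,h^{(D+1)/2}. \tag{3.4}$$

**Step 3: a control for Player 2.** Define a 1-Lipschitz path by $b^*(1+\tau)=\epsilon_j\,d(\tau,I_j^c)$ for $\tau\in I_j$, and $b^*=0$ elsewhere. Player 2 takes $v_0=0$, $v_b=\dot b^*$, and $v_a$ equal to the centre of $R_l$. Then $a$ is this centre, so $16h\le a_1\le32h$.

Let $\Psi^*(\zeta)=\psi(\zeta,a,b^*(1+\tau))$. On $Q_{ij}$ we have
$$d(\zeta,Q_{ij}^c)\le d(\tau,I_j^c)\le h/2=d(a,R_l^c),$$
so $\Psi^*=\eta_k\epsilon_jS_{li}\,d(\cdot,Q_{ij}^c)$ there. Outside these cubes $\Psi^*=0$. By (3.4),
$$\int\Psi^*\,d(\nu_0-p\,\mathrm{Leb})\ge c\,\eta_kh^{(D+1)/2}. \tag{3.5}$$

**Step 4: Player 1 cannot reduce the gain.** Let $u$ be any control. On $[0,2]$ we have $|b-b^*|\le\bar u$. Both $\Psi$ and $\Psi^*$ are bounded by $h/2$, so
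$$|\Psi-\Psi^*|\le\delta:=\min(\bar u,h).$$
It follows that $5\bar u-\int\Psi\,d\zeta\ge4\delta-\int\Psi^*d\zeta$. The right-hand side has modulus at most $5h\le a_1$. Applying monotonicity and linearity from Lemma 3.1 to (3.3), we obtain
$$P_\nu(u,v)\ge\Theta(a_1)\Big[\int\Psi^*\,d(\nu_0-p\,\mathrm{Leb})+(4p-1)\delta\Big].$$
The last term in the bracket is nonnegative, and $\Theta(a_1)\ge ch^{\gamma-1}$. By (3.5) and (1.1),
$$V(\nu)\ge c\,\eta_k\,h^{\gamma+(D-1)/2}\ge c\,\eta_k\,N^{-\frac12-\frac{2\gamma-1}{2D}}. \tag{3.6}$$

**Step 5: conclusion.** With $\eta_k=1$, (3.6) proves the theorem for $\gamma\ge1/2$.

For $\gamma<1/2$, start from the construction with $D=1$, for which (3.6) reads $V(\nu)\ge c\,\eta_kN^{-\gamma}$. Add $D-1$ constant state coordinates on which the data do not depend. Make them uniform on $[0,1]^{D-1}$ and independent of $\zeta$ for the regular types, and zero for the late type. Forgetting these coordinates preserves the value and does not increase the number of atoms. The bound therefore persists. ∎

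**Remark 3.1.** Some restriction on the location of the atoms is needed in this example. A position with $s\geq4$ and $q=0$ has value $0=V(\mu)$, although it has nothing to do with the prior.

### 3.4 General Data

Without a structural hypothesis, the rate given by (0.1) is optimal.

**Proposition 3.1.** *For every $\gamma\in(0,1]$ and every integer $D\ge1$, there are a game with $L,\lambda$ as in Theorem 3.1 and a uniform prior $\mu$ on a $D$-dimensional cube $K$ such that*
$$V(\nu)\ge V(\mu)+cN^{-\gamma/D}\qquad\text{for all }N\ge1,\ \nu\in\mathcal P_N(K).$$

*Proof.* Give Player 1 a single action, so that Isaacs' condition holds. Let $\mathbb V$ consist of the pairs $(r,\phi)$, where $r\in[0,1]$ and $\phi:[0,1]^D\to[-r,r]$ is 1-Lipschitz with integral zero. This set is convex, and compact in the uniform norm. Extend each $\phi$ to $\mathbb R^D$ by projection onto the cube. Take $g\equiv1$, $M_0=0$, $\dot s=1$, $\dot\zeta=0$ and
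$$\dot a_1=\chi_1(s)r+\chi_4(s)\sigma(a_1),\quad\dot q=\chi_1(s)\phi(\zeta)+\chi_4(s)\sigma(q),\quad\ell=\chi_4(s)\sigma(q)\chi(a_1).$$
Initially $s=a_1=q=0$, $y=-1$, and $\zeta$ is uniform on $[0,1]^D$. The normalization of Lemma 3.3 applies.

By convexity, the attainable maps $\zeta\mapsto(a_1(1),q(1))$ are exactly the maps $\zeta\mapsto(r,\phi(\zeta))$ with $(r,\phi)\in\mathbb V$. Hence
$$V(\nu)=\sup_{(r,\phi)\in\mathbb V,\ r>0}\Theta(r)\int\phi\,d\nu,$$
and in particular $V(\mu)=0$.

Given $\nu\in\mathcal P_N(K)$, choose $h$ as in Step 2 above. Let $\phi_0$ be the sum of the functions $d(\cdot,Q_{ij}^c)$ over the cubes containing no atom. Take $r=h$ and $\phi=\int\phi_0\,d\zeta-\phi_0$. Then $\int\phi\,d\nu=\int\phi_0\,d\zeta\ge ch$, so $V(\nu)\ge ch^\gamma$. ∎

## 4. Smooth Data and the Role of the Signal

In this section we first make the example smooth. We then show that no smooth game without the signal is as hard to approximate.

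### 4.1 A Smooth Example

The only nonsmooth terms in (3.2) are $\psi$ and $\bar\psi$. We replace them by auxiliary games whose payoffs are affine in the state. From now on, $\eta_k=k^{-2}$.

**Lemma 4.1.** *Let $\varphi$ be $\psi$ or $-\bar\psi$, and let $E$ be a closed ball centred at $0$ in its domain. There are compact convex metrizable sets $\mathbb U',\mathbb V'$ and a continuous function $\Gamma(w,u',v')$, affine in each of its three arguments, such that*
$$\varphi(w)=\min_{u'}\max_{v'}\Gamma(w,u',v')=\max_{v'}\min_{u'}\Gamma(w,u',v')\qquad\text{for }w\in E.$$

*Proof.* **Step 1: decomposition.** We claim that $\varphi=\sum_kk^{-2}(\varphi_k^+-\varphi_k^-)$, where each $\varphi_k^\pm$ is a maximum of finitely many concave 1-Lipschitz functions whose values at $0$ are bounded independently of $k$.

Split (3.1) into pieces according to $i,j,l$ and the sign of $b$. Up to sign, each piece is the positive part of a minimum of affine functions of slope one. These are $\pm b$ and the signed distances to the hyperplanes bounding $Q_{ij}$ and $R_l$. At each point at most one piece is nonzero. Grouping the pieces by sign, and including the zero function in each maximum, proves the claim for $\psi$.

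For $D=1$ we have $\bar\psi=\psi$. For $D>1$, the pieces of $\bar\psi$ at scale $k$ are indexed by $j,l$ and the sign of $b$. Apart from its sign and the weight $k^{-2}$, each is the positive part of
$$\Big|\frac1M\sum_iS_{li}\Big|\cdot\frac1{|Q_1|}\int_{Q_1}\min\{m(\tau,a,b),\ d(\zeta',Q_1^c)\}\,d\zeta'.$$
Here $m$ is the minimum of $\pm b$ and the signed distances associated with $I_j$ and $R_l$. The displayed function is concave and 1-Lipschitz, so the same grouping applies.

**Step 2: representation.** Consider one such maximum $\max_i\phi_i$, and let $R$ be the radius of $E$. Let $A_i$ be the set of affine functions $u_i\ge\phi_i$ with slope at most one and $u_i(0)\le\phi_i(0)+2R$. This set is compact and convex, and it contains a supporting function of $\phi_i$ at each point of $E$.

Let Player 1 choose $(u_i)\in\prod_iA_i$ and Player 2 a probability vector $(v_i)$, with payoff $\sum_iv_iu_i(w)$. For $w\in E$, supporting functions at $w$ and an index maximizing $\phi_i(w)$ form a saddle point, with value $\max_i\phi_i(w)$. Exchanging the players and changing the sign represents $-\max_i\phi_i$.

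Finally, take the products of these action sets over all $k$ and both signs, and add the payoffs with weights $k^{-2}$. Their coefficients are uniformly bounded, so the sum is continuous. The componentwise saddle points form a saddle point of the sum. ∎

**Theorem 4.1.** *For every $\gamma\in(0,1]$ and every integer $D\ge1$, there are a game and a prior $\mu$ satisfying ii) and iii) of Theorem 3.1 whose data are smooth, bi-affine and of finite rank, with infinite-dimensional control sets, such that*
$$V(\nu)\ge V(\mu)+c\,\frac{N^{-\kappa}}{(\log N)^2}\qquad\text{for all }N\ge2,\ \nu\in\mathcal P_N(K).$$

*Proof.* Write $w=(\zeta,a,b)$ and $\bar w=(s-1,a,b)$. Choose balls containing all their values reachable from $K$ up to time $4$. Lemma 4.1 gives $\Gamma(w,u',v')$ for $\psi$ and $\bar\Gamma(\bar w,u'',v'')$ for $-\bar\psi$. Multiply each by a smooth compactly supported cutoff equal to one on the corresponding ball. Substitute them for $\psi$ and $-\bar\psi$ in (3.2), and add $(u',u'')$ and $(v',v'')$ to the controls. The new data are smooth, bi-affine and of finite rank, and the proof of Lemma 3.3 is unchanged.

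After a regular type is revealed, either player can freeze $b$ and use a constant optimal action for $\Gamma(w,\cdot,\cdot)$. In this way Player 1 ensures $q(4)\le\psi(w)$, and Player 2 ensures $q(4)\ge\psi(w)$. Since $\rho$ is nondecreasing in $q$, the payoff $\bar J$ of a regular type is the same as before.

For the late type, the first argument of $\rho$ in (3.3) acquires the additional term
$$\mathcal E=\int_0^3\chi_2(t)\big[\bar\Gamma(\bar w_t,u'',v'')+\bar\psi(\bar w_t)\big]\,dt.$$
The path $\bar w_t$ is uniformly Lipschitz and is determined by the past of the original controls. Fix $\delta>0$ and a finite $\delta$-net of its ball. At time $t$, let a player use an action that is optimal for $\bar\Gamma$ at the first point of the net within $\delta$ of $\bar w_{\max(t-\delta,0)}$. Combined with any fixed control in the other components, this is a strategy with delay. It ensures $\mathcal E\le C\delta$ when used by Player 1, and $\mathcal E\ge-C\delta$ when used by Player 2.

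Add these rules to the controls of Section 3.3, and let $\delta\to0$. Since $\rho$ is nondecreasing in $q$ and uniformly continuous on bounded sets, all the bounds on the values proved there remain valid. As $k\le C\log N$ in (3.6), the theorem follows. ∎

### 4.2 Comparison with the Game without Signal

Define $\Delta^0$ in the same way as $\Delta$, with $J$ in place of $\bar J$. It bounds the change in the upper and lower values of the game in which nothing is ever revealed.

**Theorem 4.2.** *Suppose that the data are smooth, and let $\mu$ be a probability on a compact set $K$ of dimension at most $D$. For every $\varepsilon>0$ and $N\ge2$,*
$$\inf_{\nu\in\mathcal P_N(K)}\Delta^0(\mu,\nu)\le C_\varepsilon N^{-\frac12-\frac\gamma D+\varepsilon},\qquad\mathbb E\,\Delta^0(\mu,\hat\mu_N)\le CN^{-1/2}.$$

*Proof.* The family $\mathcal F^0=\{J(\cdot,u,v)|_K\}$ is bounded in the $\gamma$-Hölder norm. It suffices to show that it satisfies the entropy hypothesis of Lemma 2.2 for every $\theta>0$.

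Let $0<\delta<1/2$ and $R=\lceil\lambda^{-1}\log(1/\delta)\rceil$. The cost after time $R$ has modulus at most $C\delta$. Until then, trajectories from $K$ stay in a ball $E$ of radius $CR$.

For an integer $0\le k<R$, consider the trajectory that is at $z$ at time $k$. Let $\Phi_k(z)$ be its position at time $k+1$, and $J_k(z)$ its discounted cost on $[k,k+1]$. By the variational equations, $\Phi_k-\mathrm{Id}$ and $J_k$ are bounded in $C^r(\mathbb R^{n+1})$ for each $r$, uniformly in $k$ and in the controls.

Suppose that, for two control pairs, all these maps differ by at most $\eta$ on $E$. By induction, the positions at integer times up to $R$ differ by at most $Re^{LR}\eta$. The total costs then differ by at most $CR^2e^{LR}\eta+C\delta$, which is at most $C\delta$ when $\eta=\delta^{2+L/\lambda}$.

Cover $E$ by $CR^{n+1}$ unit cubes, and apply the second Kolmogorov–Tikhomirov estimate on each cube and for each $k$. This gives
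$$\log\mathcal N(\mathcal F^0,C\delta)\le C_r\,R^{n+2}\,\delta^{-(2+L/\lambda)(n+1)/r}.$$
Since $r$ is arbitrary and $R\le C\log(1/\delta)$, the required bound follows. ∎

**Corollary 4.1.** *In each game of Theorem 4.1, removing the signal improves the best approximation with $N$ types by a positive power of $N$. If $\gamma<1/2$, then*
$$\sqrt N\inf_{\nu\in\mathcal P_N(K)}|V(\nu)-V(\mu)|\longrightarrow\infty,$$
*whereas $\sqrt N\,\mathbb E\,\Delta^0(\mu,\hat\mu_N)$ stays bounded.*

*Proof.* By (0.2), $\kappa<\frac12+\frac\gamma D$ for all $\gamma$, and $\kappa<\frac12$ when $\gamma<\frac12$. Apply Theorems 4.1 and 4.2. ∎
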